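# Minimax Estimation Below a Maximum Noise Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the estimation of a deterministic vector, known to lie in a compact star-shaped set, from $k$ linear subsystems. Each subsystem observes its own part of the vector in independent Gaussian noise, whose level is unknown but does not exceed a given maximum. For a linear estimator, an error guarantee at the maximum noise level extends to all lower levels. For nonlinear estimators it need not, and we determine the cost of extending it. For every $\eta>0$, the minimax mean-squared error (MSE) over the whole range of levels is at most $c_k+\eta$ times the minimax MSE at the maximum level, plus an additive term, where $c_1=1$, $c_2=8/7$, and $c_k=2-2/k$ for $k\ge3$. For fixed $\eta$, the additive term is linear in $k$ and logarithmic in the condition number. Neither the constants $c_k$ nor the order of this term can be improved. If two subsystems observe the same parameters, no such bound holds with any constant.**

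***Index Terms*—Maximum noise level estimation, minimax mean squared error, nonlinear estimation, unknown noise variance.**

## I. Introduction

Estimators are commonly designed for the noisiest conditions under which they must operate, on the assumption that less noise can only help. Ben-Haim and Eldar [1] turned this practice into a design criterion. Given a parameter set and an allowed error, their *maximum noise level* (MNL) estimator meets the error requirement at the highest possible noise level. They showed that it is a minimax estimator for that level [1, Th. 6]. The mean-squared error (MSE) of a linear estimator is nondecreasing in the noise variance, so a linear MNL estimator also meets the requirement at every lower level.

Nonlinear estimators behave differently. Suppose that $\mathbf x\in\mathbb R^m$ satisfies $|\mathbf x|^2\le m$ and is observed in white Gaussian noise of unit variance. The James–Stein estimator $(1-(m-2)/|\mathbf y|^2)\mathbf y$ has MSE at most $m/2+2$, which is asymptotically minimax [2], [3]. If the noise is switched off, its error on the boundary of the ball is about $m$. This raises a question about the MNL criterion: if an error requirement can be met at some noise level, can one estimator meet it at all lower levels as well?

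Estimation with unknown variance has been studied extensively for particular parameter sets [4]. For general sets, the closest result known to us is due to Neykov [5]. For a vector in a bounded convex set, observed directly, he constructs an estimator that does not use the noise level, tolerates sub-Gaussian noise, and is minimax up to an unspecified absolute constant. Star-shaped sets are treated in [6], also up to constants. In the Bayesian setting, denoisers that are not given the noise level perform well when the prior has low intrinsic dimension, since the level can then be inferred from the data [7]; see also [8]. For a general parameter set the level cannot be inferred, because part of the signal may look exactly like noise [9].

In this paper we find the sharp constants. We treat compact star-shaped sets and $k$ subsystems, each of which observes its own part of the parameter through an arbitrary matrix of full column rank, in Gaussian noise with its own level. Up to an arbitrarily small relative loss and an additive term, covering all lower levels multiplies the minimax MSE by at most

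$$c_1=1,\qquad c_2=\frac87,\qquad c_k=2-\frac2k\quad(k\ge3).\tag{1}$$

Thus, whenever the additive term is negligible, the highest level is asymptotically the worst case for one unknown noise level. For two or more, it need not be.

Section II presents convex sets on which the constants (1) are attained asymptotically. The general bound is stated in Section III and proved in Section IV. Section V shows that its additive term has the correct order, and that the separation into subsystems cannot be dropped. Section VI discusses the results.

All vectors are real. Boldface letters denote the vectors and matrices of the model, and italic capitals denote random vectors in the proofs. The Euclidean norm is $|\cdot|$, and a subscript $b$ selects the $b$th block of a vector. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## II. The Cost of Lower Noise: An Example

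We begin with direct observations. Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)\in\mathcal U$, with $\mathbf x_b\in\mathbb R^{m_b}$, and let $\mathbf y_b=\mathbf x_b+\mathbf w_b$, where the $\mathbf w_b\sim\mathcal N(0,t_b\mathbf I)$ are independent. We compare

$$M(\sigma^2)=\inf_{\hat{\mathbf x}}\ \sup_{\mathbf x\in\mathcal U,\ t_1=\dots=t_k=\sigma^2}E|\hat{\mathbf x}-\mathbf x|^2\tag{2}$$

with

$$R(\sigma^2)=\inf_{\hat{\mathbf x}}\ \sup_{\mathbf x\in\mathcal U,\ 0<t_1,\dots,t_k\le\sigma^2}E|\hat{\mathbf x}-\mathbf x|^2,\tag{3}$$

where the infima are over all measurable functions of $\mathbf y$. Clearly $R(\sigma^2)\ge M(\sigma^2)$.

*Theorem 1:* For every $k\ge2$, there are symmetric compact convex sets $\mathcal U_N$, of growing dimension, for which

$$M(1)\le N+2k,\qquad R(1)\ge c_kN-o(N)\qquad(N\to\infty).$$

*Proof:* For $k=2$, let $(z_1,z_2)=(2/7,5/7)$ and $(\alpha_1,\alpha_2)=(1,1/5)$. For $k\ge3$, let $z_b=1/k$ and $\alpha_b=1$. In both cases,

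$$\sum_b(1+\alpha_b)z_b(1-\alpha_bz_b)=c_k.\tag{4}$$

For an integer $N\ge2$, take $m_b=N(1+\alpha_b)/\alpha_b$ and

$$\mathcal U_N=\Big\{\mathbf x:\sum_bs_b\le1\Big\},\qquad s_b=\frac{|\mathbf x_b|}{\sqrt{\alpha_bm_b}}.$$

At unit noise level, the James–Stein estimator of block $b$ has MSE at most $2+m_b|\mathbf x_b|^2/(m_b+|\mathbf x_b|^2)$ [3, Ch. 2]. This equals

$$2+N\frac{(1+\alpha_b)s_b^2}{1+\alpha_bs_b^2}\le2+Ns_b,$$

since $(1-s_b)(1-\alpha_bs_b)\ge0$. Summing gives the bound on $M(1)$.

Now fix $\rho\in(0,1)$, and choose a block $B$ with $P(B=b)=z_b$. In that block, draw the signal from $\mathcal N(0,\rho\alpha_B\mathbf I)$ and use the noise level $1-\rho\alpha_B$. In all other blocks, use zero signal and unit noise. The observation $Y$ is standard Gaussian regardless of $B$. Hence $E[X_b\mid Y]=\rho\alpha_bz_bY_b$, and the Bayes MSE is

$$N\sum_b\rho(1+\alpha_b)z_b(1-\rho\alpha_bz_b).$$

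In (3) we may project any estimator onto $\mathcal U_N$. Its squared error then has second moment $O(N^2)$ under this prior. Since $P(X\notin\mathcal U_N)\to0$, the event $X\notin\mathcal U_N$ contributes $o(N)$ to the MSE. Letting $N\to\infty$ and then $\rho\to1$, the result follows from (4). ■

In this example, the signal fills the gap left by the missing noise, so the estimator cannot tell which block contains it. We show next that, to first order, no star-shaped set and no choice of subsystem matrices produces a larger loss.

## III. General Form of the Bound

### A. Definitions

*Definition 1:* A *system with $k$ noise levels* consists of measurements

$$\mathbf y_b=\mathbf H_b\mathbf x_b+\mathbf w_b,\qquad b=1,\dots,k,\tag{5}$$

and a parameter set $\mathcal U$, with the following properties.

1) Each $\mathbf H_b$ is known and has full column rank $m_b$.
2) The $\mathbf w_b\sim\mathcal N(0,t_b\mathbf C_b)$ are independent. The positive definite matrices $\mathbf C_b$ are known, and the levels $t_b$ are unknown.
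3) The vector $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)\in\mathbb R^m$ lies in $\mathcal U$, which is compact and *star-shaped*: $\alpha\mathcal U\subseteq\mathcal U$ for $0\le\alpha\le1$.

The set $\mathcal U$ may couple the blocks arbitrarily. Nested, linearly expanding compact sets, as used in [1], satisfy property 3). For $k=1$, (5) is the general Gaussian linear model of full rank.

We define $M$ and $R$ by (2) and (3). Different maximum levels for different subsystems can be absorbed into the matrices $\mathbf C_b$.

*Definition 2:* Let $\mathbf Q_b=(\mathbf H_b^T\mathbf C_b^{-1}\mathbf H_b)^{-1}$, and set

$$\tau_b=\operatorname{Tr}\mathbf Q_b,\qquad\lambda=\max_b\lambda_{\max}(\mathbf Q_b),\qquad\kappa=\min\Big\{m,\ \max_b\frac{m_b\lambda}{\tau_b}\Big\}.$$

Thus $\lambda\sigma^2$ is the largest variance of the least-squares (LS) estimator in any one direction at level $\sigma^2$. The number $\kappa\ge1$ does not exceed the condition number of $\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_k)$.

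### B. Error Guarantees Below the Maximum Level

*Theorem 2:* For every system satisfying Definition 1, every $\sigma^2>0$, and every $\eta\in(0,1]$,

$$R(\sigma^2)\le(c_k+\eta)M(\sigma^2)+C\eta^{-5}k\lambda\sigma^2\log\frac{2\kappa}{\eta},\tag{6}$$

where $c_k$ is given by (1).

In terms of MNL estimation, suppose that an error requirement $\epsilon$ can be met at level $\sigma^2$, and that $\epsilon\ge C\eta^{-6}k\lambda\sigma^2\log(2\kappa/\eta)$. Then one estimator meets the requirement $(c_k+2\eta)\epsilon$ throughout the range of lower levels.

In Theorem 1 we have $\lambda=\kappa=1$, so that $R(1)/M(1)\to c_k$ on those sets. Since also $R\ge M$, none of the constants $c_k$ can be reduced.

## IV. Derivation of the Bound

The proof draws several independent explanations of the same observation from a posterior distribution. Each explanation can be turned into an estimation problem near the maximum level by adding noise. This constrains how far apart the explanations can be, and reduces the theorem to a finite-dimensional extremal problem.

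We use the projection argument behind the Fisher information inequality of Stam and Blachman [10], [11]. We also average over a small added noise to make side information of low entropy harmless, a device in the spirit of [12].

### A. Preliminaries

Rescaling $\mathcal U$, we assume $\sigma^2=1$, and write $M=M(1)$ and $R=R(1)$. Restricting attention to functions of the LS estimate leaves $M$ unchanged, by sufficiency, and can only increase $R$. We make this restriction, and multiply block $b$ of both the LS estimate and the parameter by $\mathbf Q_b^{-1/2}$. The model becomes

$$Y_b=X_b+\sqrt{t_b}\,Z_b,$$

where $Z$ is standard Gaussian. We still denote the parameter set by $\mathcal U$. The loss is now

$$\|v\|^2=\sum_b\|v\|_b^2\le\lambda|v|^2,\qquad\|v\|_b^2=v_b^T\mathbf Q_bv_b.$$

Write $\operatorname{mmse}(X\mid Y)=E\|X-E[X\mid Y]\|^2$. Throughout, $h\in(0,1]$ is a parameter.

For $a\ge1$, replacing an estimator $\delta(Y)$ by $\sqrt a\,\delta(Y/\sqrt a)$ and using property 3) gives

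$$M(a)\le aM,\qquad R(a)\le aR.\tag{7}$$

We need three standard facts.

First, $R$ is finite, is attained, and equals the supremum of the Bayes MSE over finitely supported priors on the parameter and the levels. Indeed, estimators with values in the convex hull of $\mathcal U$ form a weak\*-compact convex subset of $L^\infty$. On this set each MSE is convex and lower semicontinuous, so the minimax theorem [13] applies.

Second, let $W$ have finite second moment and let $W_s=W+\sqrt s\,G$, with $G$ standard Gaussian and independent of $(W,V)$. De Bruijn's identity [10] states that, for $s>0$, the differential entropy of $W_s$ has derivative $\frac12E|\nabla\log p(W_s)|^2$. Consequently, mutual information and relative entropy satisfy

$$\frac d{ds}I(V;W_s)=-\frac12E\big|\nabla\log p(W_s\mid V)-\nabla\log p(W_s)\big|^2,\tag{8}$$

$$\frac d{ds}D\big(W_s\,\|\,\mathcal N(0,(a+s)\mathbf I)\big)=-\frac12E\Big|\nabla\log p(W_s)+\frac{W_s}{a+s}\Big|^2.\tag{9}$$

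Third, if $W$ has a smooth positive density $p$ and finite second moment, the inequalities of Gross [14] and Talagrand [15] give a coupling with a standard Gaussian $Z$ such that

$$E|W-Z|^2\le E|W+\nabla\log p(W)|^2.\tag{10}$$

### B. Nearly Gaussian Noise

Our first lemma shows that a small perturbation of the noise has little effect, even if it depends on the signal.

*Lemma 1:* Let $X\in\mathcal U$ take finitely many values, and let $Y=X+W+\xi$. Suppose that $W\sim\mathcal N(0,\boldsymbol\Sigma)$ is independent of $X$, that $\boldsymbol\Sigma\preceq a\mathbf I$ with $a\ge1$, and that $E|\xi|^2\le\omega$. Then

$$\operatorname{mmse}(X\mid Y)\le(a+3h)M+54a^2\lambda\omega/h^2.$$

*Proof:* Adding independent noise to $Y$, we may assume $\boldsymbol\Sigma=a\mathbf I$. Let $G,G'$ be standard Gaussian vectors, independent of each other and of $(X,W,\xi)$. For $s\in[h,2h]$, put

$$Y_s=Y+\sqrt s\,G,\qquad V=\xi+\sqrt h\,G'.$$

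Then $Y_s-V$ is $X$ plus independent white Gaussian noise of variance $a+s+h$. By (7),

$$\operatorname{mmse}(X\mid Y_s,V)\le(a+3h)M.\tag{11}$$

It remains to remove $V$. Define

$$r_s=\nabla\log p(Y_s),\qquad r_s^V=\nabla\log p(Y_s\mid V),\qquad q_s=\nabla\log p(Y_s\mid X,V)+\frac{Y_s-X}{a+s}.$$

The capacity bound for the Gaussian channel gives $I(V;X,W,\xi)\le\omega/(2h)$. By (8),

$$\int_h^{2h}E|r_s^V-r_s|^2\,ds\le\omega/h.$$

Given $X$, the law of $Y_h-X$ is a mixture of the laws $\mathcal N(W+\xi,h\mathbf I)$, and $\mathcal N(0,(a+h)\mathbf I)$ is the same mixture of the laws $\mathcal N(W,h\mathbf I)$. By convexity, their expected relative entropy is at most $\omega/(2h)$. Conditioning also on $V$ increases it by $I(V;Y_h\mid X)\le\omega/(2h)$. Hence (9) gives

$$\int_h^{2h}E|q_s|^2\,ds\le2\omega/h.$$

We may therefore fix $s$ with $E|r_s^V-r_s|^2+E|q_s|^2\le3\omega/h^2$. Taking the conditional expectation of $q_s$ yields

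$$E[X\mid Y_s,V]=Y_s+(a+s)\big(r_s^V-E[q_s\mid Y_s,V]\big).$$

By orthogonality, the MSE of $Y_s+(a+s)r_s$ exceeds the left side of (11) by at most $9a^2\cdot2\lambda\cdot3\omega/h^2$. This estimator uses only $Y$ and independent noise, which proves the lemma. ■

### C. An Extremal Problem

The constants (1) arise from the next lemma. A bar denotes an average over $i=1,\dots,n$.

*Lemma 2:* Let $b$ range over at most $k$ indices. Let $\theta,\tau_b,\nu_b>0$ and $0\le u_{ib}\le\min(\theta,\nu_b)$. If

$$\sum_b\tau_b\frac{\theta(\nu_b-u_{ib})}{\theta+\nu_b-u_{ib}}\le A\qquad\text{for every }i,\tag{12}$$

then

$$\sum_b\tau_b\bar u_b\Big(1-\frac{\bar u_b}{\nu_b}\Big)\le c_kA.\tag{13}$$

*Proof:* Rescaling, assume $\theta=1$. Define

$$(\mu_b,w_b,p_{ib})=\begin{cases}(0,\ \tau_b,\ \nu_b-u_{ib}),&\nu_b\le1,\\ \big(\tau_b(1-1/\nu_b),\ \tau_b/\nu_b,\ (1-u_{ib})/\nu_b\big),&\nu_b>1.\end{cases}$$

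Then $p_{ib}\in[0,1]$, and the $b$th term of (12) equals $\mu_b+w_bp_{ib}/(1+p_{ib})$. In the two respective cases, the $b$th term of (13) equals

$$w_b\bar p_b(1-\bar p_b/\nu_b)\qquad\text{and}\qquad\mu_b+w_b\bar p_b\big(\nu_b(2-\nu_b)-\nu_b^2\bar p_b\big).$$

In either case it is at most $\mu_b+w_b\bar p_b(1-\bar p_b)$.

Let $A'=A-\sum_b\mu_b\ge0$. Since $c_k\ge1$, it suffices to show that $\sum_bw_b\bar p_b(1-\bar p_b)\le c_kA'$. If $A'=0$, all $p_{ib}$ vanish. Otherwise, put

$$\alpha_b=\max_ip_{ib},\qquad z_b=\frac{w_b\bar p_b}{(1+\alpha_b)A'}.$$

Averaging (12) over $i$ gives $\sum_bz_b\le1$. Applying (12) at an index attaining $\alpha_b$ gives $w_b\alpha_b/(1+\alpha_b)\le A'$, and hence $\bar p_b\ge\alpha_bz_b$. Therefore $w_b\bar p_b(1-\bar p_b)\le A'\psi(z_b)$, where

$$\psi(z)=\max_{0\le\alpha\le1}(1+\alpha)z(1-\alpha z)=\begin{cases}2z(1-z),&0\le z\le1/3,\\(1+z)^2/4,&1/3\le z\le1.\end{cases}$$

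It remains to show that $\sum_b\psi(z_b)\le c_k$. Since $\psi$ is increasing and $\psi(0)=0$, we may maximize over $k$ nonnegative numbers with sum $1$. For $k=1$, the value is $1$.

For $k\ge2$, a maximizer has at most one coordinate above $1/3$, because $\psi$ is strictly convex on $[1/3,1]$. If it has none, then $k\ge3$, and the sum is $2-2\sum_bz_b^2\le2-2/k$. If it has one, write this coordinate as $1-v$, with $0\le v<2/3$. Applying the Cauchy–Schwarz inequality to the other coordinates bounds the sum by

$$1+v-\Big(\frac2{k-1}-\frac14\Big)v^2.$$

For $k=2$, this is at most $8/7$. For $k\ge3$, it is increasing on $[0,2/3]$, and its value at $2/3$ is

$$2-\frac2k-\frac{2(k-3)^2}{9k(k-1)}\le c_k.\qquad■$$

### D. Several Explanations of One Observation

*Lemma 3:* Let $X^1,\dots,X^n\in\mathcal U$ take finitely many values and be conditionally independent given $Y$. Suppose that the conditional densities $p(y\mid X^i)$ are smooth and positive, with finite second moments. Let $\boldsymbol\Sigma_i$ be block diagonal with blocks $t_{ib}\mathbf I$, where $0<t_{ib}\le1+2h$. Define

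$$a^i=-\nabla\log p(Y\mid X^i),\qquad\phi=\sum_iE\big|\boldsymbol\Sigma_i^{-1/2}(Y-X^i-\boldsymbol\Sigma_ia^i)\big|^2.$$

Then

$$\frac1{2n^2}\sum_{i,j}E\|X^i-X^j\|^2\le(c_k+Ch)M+C\lambda\phi/h^2.\tag{14}$$

The quantity $\phi$ vanishes when each $Y-X^i$ is Gaussian with covariance $\boldsymbol\Sigma_i$, has zero mean, and is independent of $X^i$.

*Proof:* Assume $\phi<\infty$, and write $[V]_b=(E\|V\|_b^2)^{1/2}$. Applying (10) to $\boldsymbol\Sigma_i^{-1/2}(Y-X^i)$, conditionally on $X^i$, gives

$$Y=X^i+W^i+\xi^i,\qquad\sum_iE|\xi^i|^2\le3\phi,\tag{15}$$

where $W^i\sim\mathcal N(0,\boldsymbol\Sigma_i)$ is independent of $X^i$.

We first replace each $X^i$ by a nearby vector for which exact identities hold. Integration by parts gives $E[(Y_b-X^i_b)^T\mathbf Q_ba^i_b]=\tau_b$. Thus $u_{ib}=\tau_b/[a^i]_b^2$ minimizes $[Y-X^i-ua^i]_b$ over scalars $u$. Define

$$\tilde X^i_b=Y_b-u_{ib}a^i_b.$$

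Comparing with the choice $u=t_{ib}$, we obtain

$$\sum_iE\|X^i-\tilde X^i\|^2\le3\lambda\phi.\tag{16}$$

Let $\delta_b=\max_i([X^i-\tilde X^i]_b+[\xi^i]_b)$. Since $[Y-\tilde X^i]_b^2=u_{ib}\tau_b$ and $[W^i]_b^2=t_{ib}\tau_b$, we have

$$\big|\sqrt{u_{ib}\tau_b}-\sqrt{t_{ib}\tau_b}\big|\le\delta_b,\qquad\sum_b\delta_b^2\le12\lambda\phi.$$

Call block $b$ *regular* if $\delta_b\le h\sqrt{\tau_b}$. In a regular block, $|u_{ib}-t_{ib}|\le5h$, so that $u_{ib}\le\theta:=1+7h$. In any other block, $u_{ib}\tau_b\le8\delta_b^2/h^2$.

Next, let $g=-\nabla\log p(Y)=E[a^i\mid Y]$, and put $\nu_b=\tau_b/[g]_b^2$. This number is finite because $E[Y_b^T\mathbf Q_bg_b]=\tau_b>0$, and Jensen's inequality gives $\nu_b\ge u_{ib}$. For $i\ne j$, conditional independence yields

$$[\tilde X^i-\tilde X^j]_b^2=\tau_b\big(u_{ib}+u_{jb}-2u_{ib}u_{jb}/\nu_b\big).$$

The right side is nonnegative also when $i=j$. Hence

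$$\frac1{2n^2}\sum_{i,j}E\|\tilde X^i-\tilde X^j\|^2\le\sum_{b\text{ regular}}\tau_b\bar u_b\Big(1-\frac{\bar u_b}{\nu_b}\Big)+\frac{96\lambda\phi}{h^2}.\tag{17}$$

We now verify (12) for the regular blocks. Fix $i$. Form $Y^+$ from $Y$ by adding $\sqrt{d_b}\,G_b$ in each regular block, where $d_b=\theta-u_{ib}$ and $G$ is an independent standard Gaussian vector. With $g^+=-\nabla\log p(Y^+)$, differentiating the convolution gives

$$E[a^i\mid Y^+]=E[g\mid Y^+]=g^+,\qquad E[\sqrt{d_b}\,G_b\mid Y^+]=d_bg_b^+.$$

In particular, $(\nu_b+d_b)g^+_b=E[\nu_bg_b+\sqrt{d_b}\,G_b\mid Y^+]$. By Jensen's inequality,

$$[g^+]_b^2\le\frac{\tau_b}{\nu_b+d_b}.$$

The vector $Y^+_b-\tilde X^i_b=u_{ib}a^i_b+\sqrt{d_b}\,G_b$ has weighted second moment $\theta\tau_b$ and conditional mean $\theta g_b^+$. Its expected conditional variance, in the norm $\|\cdot\|_b$, is therefore at least $\theta\tau_b-\theta^2\tau_b/(\nu_b+d_b)$. Summing, we obtain

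$$\sum_{b\text{ regular}}\tau_b\frac{\theta(\nu_b-u_{ib})}{\theta+\nu_b-u_{ib}}\le\operatorname{mmse}(\tilde X^i\mid Y^+).\tag{18}$$

By (15), $Y^+$ is the sum of $X^i$, the perturbation $\xi^i$, and Gaussian noise independent of $X^i$ with covariance at most $(1+12h)\mathbf I$. Lemma 1, (16), and the inequality $(v+w)^2\le(1+h)v^2+(1+1/h)w^2$ bound the right side of (18) by

$$A=(1+Ch)M+C\lambda\phi/h^2.$$

This holds for every $i$, so Lemma 2 bounds the sum over regular blocks in (17) by $c_kA$. A second use of (16) replaces $\tilde X^i$ by $X^i$ and gives (14). ■

### E. Completion of the Proof

*Proof of Theorem 2:* Consider a finitely supported prior on $X\in\mathcal U$ and the levels $T\in(0,1]^k$. Let $Y_s=Y+\sqrt s\,G$, with $G$ an independent standard Gaussian vector. Quantize the levels by

$$L_b=\lceil\sqrt{m_b}\,T_b\rceil,\qquad t_b(L)=\min(1,L_b/\sqrt{m_b}),$$

so that $0\le t_b(L)-T_b\le m_b^{-1/2}$.

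We first show that the conditional entropy $\mathcal H$ of $L$ given $Y_{2h}$ satisfies

$$\mathcal H\le Ck\log(2\kappa/h)+Ch^6R/\lambda.\tag{19}$$

If $\kappa=m$, this follows by counting the values of $L$. Otherwise, $m_b/\tau_b\le\kappa/\lambda$ for all $b$. Let $\hat X=E[X\mid Y_{2h}]$ and $e_b=E\|\hat X-X\|_b^2$. The levels $S_b=T_b+2h$ of $Y_{2h}$ are at most $3$, so (7) gives $\sum_be_b\le3R$. Estimate these levels by

$$\hat S_b=\min\big(3,\ \|Y_{2h}-\hat X\|_b^2/\tau_b\big).$$

For a standard Gaussian $Z$, we have $E(\|Z\|_b-\sqrt{\tau_b})^2\le2\operatorname{Tr}(\mathbf Q_b^2)/\tau_b\le2\lambda$. The triangle inequality then gives

$$\tau_bE(\hat S_b-S_b)^2\le C(e_b+\lambda).$$

Consequently, $\hat L_b=\lceil\sqrt{m_b}(\hat S_b-2h)\rceil$ satisfies $E|L_b-\hat L_b|\le C\sqrt{\kappa(1+e_b/\lambda)}$.

An integer variable with mean absolute value at most $\beta\ge1$ has entropy at most $1+\log(3\beta)$, by comparison with the distribution proportional to $e^{-|j|/\beta}$. Apply this to each $L_b-\hat L_b$, sum over $b$, and use $\log(1+v)\le h^6v+6\log(1/h)$. This proves (19).

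By (8), there is an $s\in[h,2h]$ for which the functions $f_\ell(y)=P(L=\ell\mid Y_s=y)$ satisfy

$$F:=E|\nabla\log f_L(Y_s)|^2\le2\mathcal H/h.\tag{20}$$

Fix this $s$, and let $n=\lceil1/h\rceil+1$. Given $Y_s$, draw $(X^1,L^1),\dots,(X^n,L^n)$ independently from the posterior of $(X,L)$. We apply Lemma 3 to $Y_s$, conditionally on all the labels $L^1,\dots,L^n$, with $t_{ib}=t_b(L^i)+s$.

Under this conditioning, the $X^i$ remain independent given $Y_s$. The density of $Y_s$ given $X^i$ and the labels is proportional to

$$p(y\mid X^i,L^i)\prod_{j\ne i}f_{L^j}(y).$$

It is smooth and positive, with finite second moment, and

$$a^i=-\nabla\log p(Y_s\mid X^i,L^i)-\sum_{j\ne i}\nabla\log f_{L^j}(Y_s).\tag{21}$$

We bound the expectation of $\phi$ over the labels. Block $b$ of $-\nabla\log p(Y_s\mid X,L)$ equals $E[(Y_s-X)_b/(T_b+s)\mid X,L,Y_s]$. If only the first term of (21) were present, Jensen's inequality would therefore bound the expected $i$th summand of $\phi$ by

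$$\sum_bE\frac{m_b(t_b(L)-T_b)^2}{(T_b+s)(t_b(L)+s)}\le\frac k{h^2}.$$

Given $Y_s$, the gradients in the second term of (21) are independent. They have mean zero because $\sum_\ell\nabla f_\ell=0$, so their sum has second moment $(n-1)F$. Using $\boldsymbol\Sigma_i\preceq3\mathbf I$ and (20), we find

$$E\phi\le n\big(2k/h^2+6nF\big)\le C(k+\mathcal H)/h^3.$$

Finally,

$$\operatorname{mmse}(X\mid Y)\le\operatorname{mmse}(X\mid Y_s)=\frac n{n-1}\cdot\frac1{2n^2}\sum_{i,j}E\|X^i-X^j\|^2.$$

Apply Lemma 3 and (19), and take the supremum over priors. This gives

$$R\le(c_k+Ch)M+ChR+Ch^{-5}k\lambda\log(2\kappa/h).$$

Since $R<\infty$ and $c_k\le2$, choosing $h$ to be a sufficiently small absolute multiple of $\eta$ yields (6). ■

## V. Limits of the Bound

### A. The Additive Term

With a single noise level, one might hope that $R=M$ exactly. In fact, the ratio $R/M$ can be unbounded when the additive term in (6) dominates.

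*Theorem 3:* For every $k\ge1$, there is a sequence of systems satisfying Definition 1, with $\lambda=1$ and $\kappa\to\infty$, for which

$$M(1)\to0,\qquad R(1)\ge ck\log\kappa.$$

*Proof:* It suffices to treat $k=1$. For $k$ copies with the product parameter set, we estimate each copy separately to bound $M$, and use product priors to bound $R$.

Let $K=2^d$ and $N=K^5$, with $d\to\infty$. Enumerate $\{\pm1\}^d$ as $\mathbf s_1,\dots,\mathbf s_K$, and put $v_j=j/K^2$. We work in the coordinates of Section IV-A, with $\mathbf Q_1=\operatorname{diag}(\mathbf I_d,K^{-6}\mathbf I_{N+1})$. This corresponds to $\mathbf H_1=\mathbf Q_1^{-1/2}$ and $\mathbf C_1=\mathbf I$. Let $\mathcal U$ consist of the vectors

$$\alpha(\mathbf s_j,K^3,\mathbf z),\qquad0\le\alpha\le1,\quad1\le j\le K,\quad\mathbf z\in\mathbb R^N,\quad\Big|\frac{|\mathbf z|^2}N-v_j\Big|\le\frac1{4K^2}.$$

Then $\lambda=1$, and $\log\kappa$ is of order $d$. Denote the three parts of the observation by $Y',Y'',Y'''$.

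At unit noise level, the index $j$ can be read from the energy of $Y'''$. Let $\hat\alpha$ be $Y''/K^3$ clipped to $[0,1]$, let $\hat v=|Y'''|^2/N-1$, and let $\hat\jmath$ minimize $|\hat v-\hat\alpha^2v_l|$ over $l$. The variable $\hat v$ has mean $\alpha^2|\mathbf z|^2/N$ and variance at most $6/N$. Thus

$$\Delta=|\hat v-E\hat v|+|\hat\alpha^2-\alpha^2|$$

satisfies $E\Delta\le CK^{-5/2}$. The event $\hat\jmath\ne j$ implies $\Delta\ge\alpha^2/(4K^2)$, so Markov's inequality gives $\alpha^2P(\hat\jmath\ne j)\le CK^{-1/2}$. The estimator $(\hat\alpha\mathbf s_{\hat\jmath},Y'',Y''')$ therefore shows that

$$M(1)\le2dK^{-6}+CdK^{-1/2}+K^{-6}(N+1)\to0.$$

For the lower bound, take $\alpha=1$, $j$ uniform, $\mathbf z\sim\mathcal N(0,v_j\mathbf I)$, and noise level $1-v_j$. By Chebyshev's inequality, the parameter lies outside $\mathcal U$ with probability at most $32K^{-3}$. Now $Y'''$ is standard Gaussian and independent of $(j,Y',Y'')$. By Pinsker's inequality, resetting the noise variance of $(Y',Y'')$ to $1$ changes the joint law of $j$ and the observation by at most $C\sqrt d/K$ in total variation.

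After this change, the Bayes MSE for $\mathbf s_j$ is $d\mu$, where $\mu>0$ is the Bayes MSE for a random sign in unit Gaussian noise. Any estimate of $\mathbf s_j$ may be clipped to $[-1,1]^d$, after which its loss is at most $4d$. Hence $R(1)\ge d\mu-Cd^{3/2}/K$, as required. ■

### B. Subsystems That Share Parameters

In Definition 1, each noise level affects its own part of $\mathbf x$. The next result shows that some such condition is needed for $k\ge2$. It rests on the classical fact that a linear relation between Gaussian variables is not identifiable when both are observed with unknown error variances [16].

*Theorem 4:* Fix $\rho\in(0,1]$. Let $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbb R^{2N}$, and consider

$$\mathbf y_1=\frac{\mathbf x'/\rho+\mathbf x''}{\sqrt2}+\mathbf w_1,\qquad\mathbf y_2=\frac{\mathbf x'/\rho-\mathbf x''}{\sqrt2}+\mathbf w_2,$$

with independent $\mathbf w_b\sim\mathcal N(0,t_b\mathbf I)$. On the compact star-shaped set $\mathcal U=\{(\mathbf x',\pm\mathbf x'):|\mathbf x'|^2\le\rho N/2\}$, as $N\to\infty$,

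$$M(1)\le3\rho^2N+o(N),\qquad R(1)\ge\tfrac3{16}\rho N-o(N).$$

*Proof:* At unit levels, $\hat{\mathbf x}'=\rho(\mathbf y_1+\mathbf y_2)/\sqrt2$ has MSE $\rho^2N$. The statistic $|\mathbf y_1|^2-|\mathbf y_2|^2$ has mean $\pm2|\mathbf x'|^2/\rho$ and standard deviation $O(\sqrt N)$, uniformly on $\mathcal U$. The probability $p$ that it has the wrong sign thus satisfies $|\mathbf x'|^2p=O(\sqrt N)$. Multiplying $\hat{\mathbf x}'$ by this sign estimates $\mathbf x''$ with MSE at most $2\rho^2N+8|\mathbf x'|^2p$. This gives the first bound.

For the second, let $v=\rho/4$, draw $\mathbf x'\sim\mathcal N(0,v\mathbf I)$, and choose the sign uniformly. The signal variances in the two subsystems differ by $2v/\rho=1/2$. Assign level $1/2$ to the subsystem with the stronger signal, and level $1$ to the other. The law of $\mathbf y$ is then the same for both signs. Averaging the two Gaussian posterior means gives

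$$E[\mathbf x''\mid\mathbf y]=\frac v{v+3/4}\cdot\frac{\mathbf y_1-\mathbf y_2}{\sqrt2}.$$

The MSE of this estimator is $\frac34vN/(v+\frac34)\ge\frac3{16}\rho N$. Projecting estimators onto the convex hull of $\mathcal U$ shows, as in Theorem 1, that the event $\mathbf x\notin\mathcal U$ contributes $o(N)$. ■

At unit levels, the LS covariance in this example has eigenvalues $\rho^2$ and $1$ for every $N$. An additive term such as that in (6) therefore stays bounded, while the lower limit of $R(1)/M(1)$ is at least $1/(16\rho)$. Since $\rho$ is arbitrary, no constant can replace $c_2$.

## VI. Discussion

We asked whether an error requirement that can be met at a maximum noise level can also be met below it. For Gaussian noise and compact star-shaped sets, the answer depends on the number of unknown levels. With one level, the requirement can be met with a vanishing relative loss, for any system matrix of full column rank, provided that it is large compared with $\lambda\sigma^2\log(2\kappa)$. In this regime, the MNL criterion of [1] describes a whole range of noise levels, even when nonlinear estimators are allowed.

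With several separate subsystems, a design based on the maximum levels alone can be too optimistic. The asymptotic margin needed in the worst case is $8/7$ for two levels and $4/3$ for three, and it increases toward $2$. These margins are already needed on convex sets.

The estimators behind Theorem 2 are obtained from the minimax theorem, and we have not given an efficient method for computing them. We have also not optimized the dependence of (6) on $\eta$.
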